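# Constant or Almost 2k: Hardness of the Best Competitive Ratio on a Given Network in the k-Canadian Traveler Problem with Uncertain Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online $k$-Canadian Traveler Problem with uncertain edges, in which an agent crosses a known undirected network whose costs are unknown on $k$ specified edges. Shiri and Salman gave a strategy with competitive ratio about $2k$, and one family of networks on which it cannot be improved. We ask how far it can be improved on a given network, whose best deterministic ratio we denote by $\rho$. For every $\varepsilon>0$, we prove that it is NP-hard to distinguish $\rho\le120$ from $\rho\ge2k-k^\varepsilon$. Thus the trivial approximation of $\rho$ is optimal up to a constant factor unless P = NP. We then consider deterministic polynomial-time strategies with an NP oracle. We give one with ratio at most $38\sqrt{\rho k}$ on every network. For each $\alpha\in[1/3,1)$, we show that the resulting exponent $(1+\alpha)/2$ is optimal for such strategies on the networks with $\rho\le k^\alpha$, unless $\mathrm{PSPACE}=\Sigma_2^p$. Our construction also shows, unconditionally, that randomization can improve the ratio of a network by a polynomial factor.

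**Keywords:** $k$-CTP, uncertain edges, online strategies, competitive ratio, hardness of approximation

## 1. Introduction

In the Canadian Traveler Problem (CTP), an agent must reach a destination while learning the state of the roads on her way. Shiri and Salman [1] studied the version in which she knows beforehand which roads are in doubt, but not how long it takes to traverse them. This describes, for example, a relief vehicle whose dispatcher has a list of the bridges that an earthquake may have damaged.

In such an application the network and the list are available in advance. A guarantee for the worst possible network is then of limited use. The planner wants to know what can be guaranteed on her own network, and wants a strategy that comes close to it. We prove limits on both tasks.

### 1.1 The online k-CTP with uncertain edges

A *network* $N$ is an undirected graph with a source $O$, a destination $D$ and $k\ge1$ specified *uncertain* edges. The other edges are *deterministic* and have known nonnegative rational costs. A *scenario* gives each uncertain edge a cost or blocks it. An uncertain edge is *revealed* when the agent visits one of its end-nodes. She starts at $O$ and pays for every traversal until she reaches $D$.

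In the multi-agent versions, $L$ agents move at unit speed and share all observations. The cost is either the first or the last arrival time at $D$.

### 1.2 Competitive analysis

Let OPT be the cost of a shortest O-D path in a scenario. The competitive ratio of a strategy *on $N$* is the supremum, over the scenarios of $N$, of its cost divided by OPT. For a randomized strategy we use the expected cost, with the scenario fixed in advance. Let $\rho=\rho(N)$ be the infimum of this ratio over deterministic single-agent strategies, with no limit on computation.

A *polynomial-time strategy* is a single algorithm that receives $N$, and whose total computation during a trip is polynomial in the size of $N$ and of the revealed costs. We also consider such strategies with an NP oracle. They model a planner who may call an exact integer programming solver.

### 1.3 Previous studies

#### 1.3.1 Bounds on the competitive ratio

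For at most $k$ blockages at unknown locations, Westphal [2] showed that the best deterministic ratio is $2k+1$. Smaller ratios hold on special classes, namely 9 on unit-weighted outerplanar graphs [3] and $\Theta(\sqrt k)$ on unit-weighted solid grids [4].

For uncertain costs at known locations, Shiri and Salman [1] gave the bound $\min\{d_1/p_1,2k-1\}$. Here $d_1$ is the cost of a shortest deterministic O-D path, and $p_1$ is the O-D distance when all uncertain costs are zero. They also gave lower bounds of about $2k/L$ for $L$ agents when $d_1/p_1$ is large. All their lower bounds use a network of parallel paths.

#### 1.3.2 Computational complexity

The closest earlier result is due to Papadimitriou and Yannakakis [5], who proved that deciding whether a given worst-case ratio can be achieved on a given uncertain graph is PSPACE-complete. Fried et al. [6] proved PSPACE-hardness of minimizing the expected cost, which is a different objective. We know of no earlier inapproximability factor for the best competitive ratio that grows with $k$.

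We use several existing ideas. Variable and clause gadgets appear in earlier CTP reductions [5, 6], and doubling a search budget is standard. The pointers in Section 4, and the adversary who assigns them only when asked, are adapted from the work of Atserias and Müller on resolution [7]. The analysis in Section 4.2 is a metric version of the classical bound on decision tree depth by certificate sizes (see [8]).

### 1.4 Our contributions

1. It is NP-hard to distinguish networks with $\rho\le120$ from networks with $\rho\ge2k-k^\varepsilon$ (Theorem 1.3). Hence, unless P = NP, no efficiently computable upper bound on $\rho$ improves on $(2-o(1))k$ for all networks with $\rho\le120$. The reduction also covers randomized strategies and both multi-agent objectives.

2. Let $0<\alpha<1$ and $\beta(\alpha)=\min\{2\alpha,(1+\alpha)/2\}$. Unless P = PSPACE, no deterministic polynomial-time strategy has ratio $k^{\beta(\alpha)-\varepsilon}$ on all networks with $\rho\le k^\alpha$. This remains true with an NP oracle unless $\mathrm{PSPACE}=\Sigma_2^p$ (Theorem 1.4).

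3. A deterministic polynomial-time strategy with an NP oracle attains ratio $38\sqrt{\rho k}$ (Theorem 1.9). For such strategies, the exponent $\beta(\alpha)$ is therefore exact when $\alpha\ge1/3$.

4. Some networks have $\rho=\Omega(k^{2/3})$ but admit a randomized ratio of $O(k^{1/3}\log k)$ (Corollary 1.7).

Section 2 gives the assumptions and the gadgets. Section 3 treats the estimation of $\rho$, and Section 4 treats efficient strategies. Section 5 concludes.

## 2. Preliminaries

We work under the following assumptions.

1. As in [1], an uncertain edge has a fixed cost in $[0,M)$ or is blocked, in which case we write its cost as $\infty$. Our lower bounds use only the values $0$ (*open*) and $\infty$, and our strategies handle all costs. The value of $M>0$ therefore plays no role.
2. A deterministic O-D path exists, and $p_1>0$.
3. Each network that we construct contains $k+1$ disjoint deterministic O-D paths of equal cost, called *safe roads*, which meet the rest of the network only at $O$ and $D$. Hence no $k$ edges separate $O$ from $D$, as [1] requires.

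A node is *live* if it is incident with an unrevealed uncertain edge. The *known graph* consists of the deterministic edges and the revealed unblocked edges. The *optimistic cost* of a path counts unrevealed edges as zero. It never decreases and never exceeds the true cost.

The agent can repeatedly follow an optimistically shortest path, and return to $O$ whenever she meets a live node. She returns at most $k$ times, so $1\le\rho\le2k+1$.

An *attempt with budget $B$* runs a procedure from $O$. If the procedure cannot continue, or if its next move would exceed the budget, the agent retraces her steps. The attempt costs at most $B$ if it reaches $D$, and at most $2B$ otherwise.

A *switch of width $r$* consists of two *junctions* and $r$ *middle nodes*, each joined to both junctions by uncertain edges. Its *length* is the smallest cost of these $r$ two-edge paths. A *chain* is a sequence of switches in which consecutive switches share a junction. Its length is the sum of their lengths.

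**Lemma 1.1** A chain with widths at most $r$ and finite length $a$ can be crossed at cost at most $(2r+1)a$, in such a way that the agent finds a path of cost $a$ through it.

*Proof.* Consider a switch of length $x$. From its first junction, visit the middle nodes in nondecreasing order of the cost of their first edge, with a fixed rule for ties, and return after each visit. Stop when no node remains, or when the next first edge costs at least as much as the best two-edge path seen. That path is then optimal, so take it.

A middle node whose first edge costs more than $x$ comes after an optimal middle node and is not visited. The cost is therefore at most $2rx+x$. ∎

**Lemma 1.2** Suppose that a chain with widths at most $r$ and finite length $b$ ends at $D$. Suppose also that the agent is at $O$ and knows a path of cost at most $h$ to every middle node of one of its switches. Then she can reach $D$ at cost at most $(2r+1)(h+b)$.

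*Proof.* She makes a round trip to each of these nodes, and then goes to the one whose forward edge is cheapest. This costs at most $(2r+1)h$. That edge costs at most the length of the switch. She takes it and applies Lemma 1.1 to the rest of the chain. ∎

We use two kinds of chains.

- A *register* has one switch of width two for each bit of a string. The two middle nodes are *value nodes*, labeled 0 and 1. To *read* a register is to cross it by Lemma 1.1. The path found spells a string.
- A *pattern* is a nonempty set of value nodes. The *checker* for a list of patterns has one switch per pattern, whose middle nodes are new copies of the nodes of that pattern. Each copy is joined to its original by a deterministic edge called a *link*.

An agent who has read all the values of a pattern can reach an entire switch of the checker, and can then apply Lemma 1.2. If she lacks even one value, all the copies that she can reach may be dead ends while the switch remains passable.

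## 3. Estimating the best competitive ratio

We surround the parallel paths of [1] by registers and checkers, which provide a bypass exactly when a formula is unsatisfiable. One bypass is not enough, because the offline path can itself use the links once OPT reaches their cost. We therefore nest one bypass for each scale of OPT.

**Theorem 1.3** Fix $\varepsilon\in(0,1)$. From a 3-CNF formula $\varphi$ one can construct in polynomial time a network with $k$ uncertain edges and the following properties.

- If $\varphi$ is unsatisfiable, a deterministic strategy has ratio at most 120, for one agent and for both multi-agent objectives.
- If $\varphi$ is satisfiable, then $\rho\ge2k-k^\varepsilon$. Every randomized single-agent strategy has ratio at least $k-k^\varepsilon$, and every deterministic $L$-agent strategy has ratio at least $(2k-k^\varepsilon)/L-1$ for both objectives.

In particular, approximating $\rho$ within a factor $k/61$ is NP-hard.

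*Proof.* Let $\varphi$ have $n$ variables and $q$ clauses, and let $m=2^{t-1}$, where $t$ is chosen below. The network has the following parts.

- Registers $A_1,\dots,A_t$ each have one bit per variable.
- For each $j$, the checker $C_j$ has one pattern per clause. It consists of the value nodes of $A_j$ that make the literals of that clause false. The links of $C_j$ cost $2^j$.
- A *fan* $F$ consists of two end-nodes and $m$ *tips*. Each tip is joined to the first end-node by a deterministic edge of cost 1, and to the second by an uncertain edge.

Connect the parts in series, identifying consecutive ends, in the order

$$O,\ A_t,\dots,A_1,\ F,\ C_1,\dots,C_t,\ D.$$

Add safe roads of cost $2m=2^t$. In every scenario, $1\le\mathrm{OPT}\le2^t$.

We have $m\le k\le m+t(4n+6q)$. Choose $m$ polynomial in $n+q$ and large enough that $2t(4n+6q)+1\le m^\varepsilon$. Then

$$2m-1\ge2k-k^\varepsilon.\tag{1}$$

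**Case 1. $\varphi$ is unsatisfiable.** For $j=1,\dots,t$, put $R=2^j$ and make the following attempt with budget $20R$.

1. Read $A_t,\dots,A_j$, and return to $O$ along the path found.
2. Select a clause that is false under the assignment read in $A_j$.
3. Apply Lemma 1.2 to the chain $C_j,\dots,C_t$, using the switch of that clause in $C_j$.

If all attempts fail, take a safe road.

We claim that attempt $j$ succeeds if $\mathrm{OPT}<R$. A shortest path then uses no safe road and no link of $C_j,\dots,C_t$. Every other link has both ends in the part of the series between $A_j$ and $C_j$. Hence the path crosses every switch of $A_t,\dots,A_j$ and of $C_j,\dots,C_t$. If these two chains have lengths $a$ and $b$, it follows that $a+b<R$.

Step 1 costs at most $5a+a$. The pattern of the selected clause lies on the path found, so its copies are within known distance $a+R$ of $O$. The attempt therefore reaches $D$ at cost at most

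$$6a+7(a+R+b)\le20R,$$

which proves the claim.

If $2^{J-1}\le\mathrm{OPT}<2^J$ with $1\le J\le t$, the total cost is at most

$$\sum_{j<J}40\cdot2^j+20\cdot2^J<60\cdot2^J\le120\,\mathrm{OPT}.$$

If $\mathrm{OPT}=2^t$, it is at most $80\cdot2^t+2^t=81\,\mathrm{OPT}$. Several agents obtain the same bound by traveling together.

**Case 2. $\varphi$ has a satisfying assignment $\sigma$.** Call a value node *selected* if it agrees with $\sigma$. Define $m$ scenarios as follows.

- In the registers, open both edges of each selected node and block all other edges.
- In the checkers, block both uncertain edges of each copy of a selected node and open all other uncertain edges.
- In the fan, open exactly one uncertain edge and block the others.

Every pattern contains an unselected node, since $\sigma$ satisfies every clause. All switches thus have length zero, and $\mathrm{OPT}=1$.

Without using a safe road or the open edge of the fan, an agent can reach only the junctions of the registers, the selected nodes, their copies and the tips. Indeed, the only unblocked edge at such a copy is its own link. Among these nodes, only the tips distinguish the $m$ scenarios, and each tip reveals only its own edge. The agent must therefore find the open tip or pay at least $2m$. She reaches her $i$th distinct tip at cost at least $2i-1$.

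A deterministic strategy determines an order of the tips, which we complete arbitrarily if she gives up and takes a safe road. If the open tip is the $i$th in this order, she pays at least $2i-1$. The maximum of these bounds is $2m-1$ and their average is $m$. By averaging over the random choices, every randomized strategy has ratio at least $m$.

For $L$ agents, answer "blocked" at every tip visited before time $2\lceil m/L\rceil-1$. There are at most $L(\lceil m/L\rceil-1)<m$ such tips, so another tip can be open. No agent arrives before that time. All three bounds now follow from (1). ∎

## 4. Approaching the best competitive ratio efficiently

Theorem 1.3 concerns the value of $\rho$. A strategy might perform well without knowing this value, as the strategy in Case 1 does. We now give a lower bound on efficient strategies, followed by a strategy with an NP oracle that meets it for $\alpha\ge1/3$.

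### 4.1 Lower bound

**Theorem 1.4** Fix $0<\alpha<1$ and $0<\varepsilon<\beta(\alpha)-\alpha$, where $\beta(\alpha)=\min\{2\alpha,(1+\alpha)/2\}$.

1. It is PSPACE-hard to distinguish $\rho\le k^\alpha$ from $\rho>k^{\beta(\alpha)-\varepsilon}$.
2. If a deterministic polynomial-time strategy has ratio at most $k^{\beta(\alpha)-\varepsilon}$ on every network with $\rho\le k^\alpha$, then P = PSPACE. If such a strategy exists with an NP oracle, then $\mathrm{PSPACE}=\Sigma_2^p$.

*Proof.* We reduce from the PSPACE-complete problem [9] of deciding the truth of

$$\Phi=\exists x_1\forall y_1\cdots\exists x_n\forall y_n\ \psi,$$

where $\psi$ is a 3-CNF formula. By adding unused variables and repeating clauses, we may assume that $n$ is a power of two and that $\psi$ has exactly $n$ clauses. A *position of depth $d$* assigns values to $x_1,y_1,\dots,x_d,y_d$. It is *winning* if the remaining quantified formula is true, and *losing* otherwise.

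Let $m\ge4$ be a power of two, and let $\Lambda\ge2m+2$ be an integer. We use registers $A_1,\dots,A_m$. Each holds flags $z_0,\dots,z_n$, values for the $2n$ variables, two pointers $P_0,P_1\in\{1,\dots,m\}$ and a clause number. In binary this takes $w=3n+1+2\log_2m+\log_2n$ bits. Consider the following rules.

- **R1.** In $A_1$, $z_0=1$.
- **R2.** Suppose that $A_i$ has $z_d=1$ with $d<n$, and $P_b=j$ with $b\in\{0,1\}$. Then $A_j$ has $z_{d+1}=1$ and $x_{d+1}=b$, and it agrees with $A_i$ on the first $2d$ variables.
- **R3.** If $A_i$ has $z_n=1$, then its variable values make every literal of its numbered clause false.

We list a pattern for each way of violating a rule. For R1 this is the value $z_0=0$ in $A_1$. For R2 it consists of the flag and pointer values in $A_i$, together with one wrong value in $A_j$ or one pair of disagreeing values. For R3 it consists of the flag, the clause number and one true literal. There are $O(m^2n^2)$ patterns, each of size at most $w$. Let $C$ be their checker, with links of cost $\Lambda$.

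A *barrier* consists of two end-nodes joined by disjoint *strands*. A strand is a three-edge path whose middle edge is uncertain and whose outer edges are deterministic with cost 1. Let $F_0,\dots,F_{m-1}$ be barriers with $\Lambda$ strands, and let $F_m$ have $m\Lambda$ strands. Connect in series

$$O,\ F_0,\ A_1,\ F_1,\ A_2,\dots,F_{m-1},\ A_m,\ F_m,\ C,\ D.$$

Join $O$ to the first junction of every register by a deterministic *ramp* of cost $\Lambda$. Add safe roads of cost $m\Lambda$. Then

$$k=2m\Lambda+O(m^2w^3).\tag{2}$$

Every O-D path crosses all barriers or uses a ramp, a link or a safe road. Hence $\mathrm{OPT}\ge2m+2$. We need two lemmas about this network.

**Lemma 1.5** If $\Phi$ is true, then $\rho\le\max\{10w\Lambda/m,\ 40w+m\}$.

*Proof.* Suppose first that $\mathrm{OPT}<\Lambda$. A shortest path then uses no ramp, link or safe road, so the registers and the checker have total length less than $\Lambda$. The agent can take a ramp, read a register and return to $O$ at cost at most $\Lambda+5\Lambda+2\Lambda=8\Lambda$. She stores each string that she reads and reuses it if that register is needed again.

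She first reads $A_1$. Unless R1 is violated, she now holds a register with $z_d=1$ whose position of depth $d$ is winning, where $d=0$. While $d<n$, she chooses a value $b$ of $x_{d+1}$ that wins for both values of $y_{d+1}$, and reads the register named by $P_b$. Either R2 is violated, or the same invariant holds at depth $d+1$. At depth $n$ the position satisfies $\psi$, so R3 is violated.

After at most $n+1\le w$ readings, she has therefore read all the values of a pattern. Their copies are within known distance $3\Lambda$ of $O$. By Lemma 1.2, she reaches $D$ at total cost at most

$$8w\Lambda+(2w+1)\,4\Lambda\le20w\Lambda.$$

Her strategy is to run this procedure as an attempt with budget $20w\Lambda$, and to take a safe road if it fails. If $\mathrm{OPT}<\Lambda$, her ratio is at most $20w\Lambda/(2m+2)$. Otherwise it is at most $(40w\Lambda+m\Lambda)/\Lambda$. ∎

**Lemma 1.6** If $\Phi$ is false, every deterministic strategy has ratio at least $\Lambda/8$ in some scenario whose uncertain edges are all open or blocked.

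*Proof.* An adversary fixes edges as the agent travels. It stops just before the first move that would bring her total cost to $m\Lambda/2$ or more. (A strategy that never arrives has infinite ratio.)

- In each barrier, every newly revealed strand is blocked, unless all other strands are already blocked, in which case it is open.
- When she visits a middle node of $C$, both its uncertain edges are blocked.
- When she first visits any node of a register, we say that she *enters* it. The adversary then writes a string into it, by opening the edges of the corresponding value nodes and blocking the others.

To choose the strings, the adversary *reserves* registers for losing positions. Initially $A_1$ is reserved for the empty position. An unreserved register receives the zero string. A register reserved for a position of depth $d$ receives that position and the flag $z_d=1$, with the following additional data.

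- If $d<n$, the pointers $P_0$ and $P_1$ name two distinct registers that are neither entered nor reserved. The one named by $P_b$ becomes reserved for a losing extension with $x_{d+1}=b$. Such an extension exists because the current position is losing.
- If $d=n$, the clause number names a false clause.

All remaining bits are zero.

The agent never reaches a junction of $C$ during this process. A safe road costs $m\Lambda$, crossing $F_m$ requires inspecting $m\Lambda$ strands at a cost of at least 1 each, and a visited middle node of $C$ can be left only by its own link.

It follows that she enters a register only by its ramp or by crossing an adjacent barrier. Either way, she has spent at least $\Lambda$ on that ramp or inside that barrier. A barrier accounts for at most one entry, since one of its ends has been visited before it is crossed. The number $r$ of entries thus satisfies $r<m/2$. At most $2r+1\le m$ registers are entered or reserved, so the adversary always has enough new registers.

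By construction, no pattern consists entirely of written values. The agent visits only copies of written values. Hence every switch of $C$ has an unvisited middle node, and both uncertain edges of that node are unrevealed.

When the process stops, open every edge not yet fixed. Each switch then has length zero and each barrier has an open strand, so $\mathrm{OPT}=2m+2$. In this scenario the strategy makes the same moves and pays at least $m\Lambda/2$. Its ratio is at least $m\Lambda/(4m+4)\ge\Lambda/8$. ∎

We return to the theorem and prove its two parts separately.

**Part 1.** Choose a rational $\alpha'\in(0,\alpha)$ with $\beta':=\beta(\alpha')>\beta(\alpha)-\varepsilon$. Let $K$ be a sufficiently large polynomial in $n$, and take

$$m=\Theta(K^{\beta'-\alpha'}),\qquad\Lambda=\Theta(K^{\beta'}).$$

Then $\Lambda/m=\Theta(K^{\alpha'})$, so $\Lambda\ge2m+2$. The definition of $\beta$ gives $m=O(K^{\alpha'})$, $m\Lambda=O(K)$ and $m^2=O(K^{1-\alpha'})$. By (2), there are $O(K)$ uncertain edges. Attach $K$ further uncertain edges from $O$ to new leaves. They affect neither lemma, and now $k=\Theta(K)$.

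If $\Phi$ is true, then $\rho=O(wK^{\alpha'})$, which is at most $k^\alpha$. If $\Phi$ is false, then $\rho\ge\Lambda/8>k^{\beta(\alpha)-\varepsilon}$.

**Part 2.** Let $S$ be such a strategy. Say that $S$ *fails* in a scenario if it does not reach $D$ within its polynomial bound on computation and with ratio at most $k^{\beta(\alpha)-\varepsilon}$. By Part 1 and Lemma 1.6, $\Phi$ is false exactly when $S$ fails in some scenario of open and blocked edges. Such a scenario can be guessed and checked by simulation. This gives PSPACE = NP, or $\mathrm{PSPACE}=\Sigma_2^p$ if $S$ uses an NP oracle.

When $S$ uses no oracle, we also obtain P = NP. Given a 3-CNF formula $\psi(x)$, form $\Phi$ with unused variables $y$. Simulate $S$ against the adversary of Lemma 1.6, always setting $y_d=0$ and never checking whether a position is losing. This takes polynomial time.

The adversary can get stuck only at a position of depth $n$ with no false clause, and then $\psi$ is satisfiable. If it does not get stuck, the argument of Lemma 1.6 yields a scenario in which $S$ fails, so $\psi$ is unsatisfiable. Thus P = NP = PSPACE. ∎

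The restriction to deterministic strategies matters in this construction.

**Corollary 1.7** For infinitely many $k$, there is a network with $\rho=\Omega(k^{2/3})$ on which a randomized strategy has ratio $O(k^{1/3}\log k)$.

*Proof.* Take $\Lambda=m^2$ and an unsatisfiable $\psi$, with $n=\Theta(\log m)$ and $2^n\ge m^2$. Then $w=O(\log m)$ and $k=\Theta(m^3)$. Lemma 1.6 gives $\rho\ge m^2/8$.

Use the strategy of Lemma 1.5, but choose the $n$ values $b$ independently and uniformly. If $\mathrm{OPT}\ge\Lambda$, the ratio is again at most $40w+m$.

If $\mathrm{OPT}<\Lambda$, the scenario determines the string that would be read in each register. When no violation is found, the last register holds exactly the chosen values as its vector $x$. The registers hold at most $m$ such vectors, so this has probability at most $m/2^n\le1/m$. The expected cost is at most $40w\Lambda+\Lambda$. Since $\mathrm{OPT}\ge2m+2$, the ratio is $O(m\log m)$. ∎

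### 4.2 Cut-and-clear strategy

For $R>0$, an *$R$-tree* is a tree in the known graph that contains $O$ and satisfies at least one of the following conditions:

- it contains $D$;
- it contains a live node of every O-D path of optimistic cost at most $R$.

The second condition can be tested by deleting the live nodes of the tree and computing a shortest path. An $R$-tree of minimum total cost can therefore be found in polynomial time with an NP oracle.

**Lemma 1.8** At every moment and for every $R>0$, there is an $R$-tree of cost at most $\rho R$.

*Proof.* Let $c>\rho$, and take a deterministic strategy with ratio at most $c$. Run it from the beginning in the scenario that keeps all revealed costs and blocks all unrevealed edges. Let $W$ be the longest initial part of its walk with cost at most $cR$. This walk lies in the known graph.

Suppose that $W$ misses $D$, and also misses all live nodes of an O-D path $P$ of optimistic cost at most $R$. Change the scenario by opening the unrevealed edges of $P$. Their end-nodes are live, so $W$ visits none of them. The strategy therefore follows $W$ again and makes the same next move. It pays more than $cR$ although now $\mathrm{OPT}\le R$, a contradiction.

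Hence a spanning tree of $W$ is an $R$-tree. Since there are finitely many trees, we may let $c$ decrease to $\rho$. ∎

The strategy below does not need to know $\rho$. Each iteration starts at $O$, and the agent stops as soon as she reaches $D$.

- **Step 1.** Compute the optimistic O-D distance $p$, and choose $R=2^j$, with $j$ an integer, such that $p\le R<2p$. Find an $R$-tree $T$ of minimum cost $\tau$.
- **Step 2.** If $T$ contains $D$, follow $T$ to $D$.
- **Step 3.** Otherwise put $\delta=\sqrt{\tau R/k}$, and traverse $T$ depth-first, returning to $O$. *Clear* each node $v$ of $T$ on the way: while some live node is within known distance $\delta$ of $v$, make a shortest round trip from $v$ to it. Then go to Step 1.

**Theorem 1.9** The cut-and-clear strategy is deterministic, runs in polynomial time with an NP oracle, and has ratio at most $10\rho+20\sqrt{\rho k}\le38\sqrt{\rho k}$ on every network.

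*Proof.* Every execution of Step 3 reveals an edge, and so does every clearing trip. There are thus at most $k$ of each. Comparisons with $\delta$ can be made by squaring, so the running time is polynomial.

Consider all executions of Step 3 with the same value of $R$, and index their trees and parameters by $i$ in order of time. Let $P$ be an optimistically shortest O-D path at the start of the last of them. Measure distances along $P$ by the optimistic costs at that moment. Then $P$ has length at most $R$, and its optimistic cost was at most $R$ at all earlier times. Each tree $T_i$ therefore contains a node $v_i$ of $P$ that was live when $T_i$ was chosen.

We claim that for $i<i'$ the distance along $P$ from $v_i$ to $v_{i'}$ exceeds $\delta_i$. When the clearing of $v_i$ ends, $v_{i'}$ is still live. Follow $P$ from $v_i$ toward $v_{i'}$ as far as the first node that is live at that time. Each edge on this part has an end-node that is not live, and no edge of $P$ is known to be blocked. This part thus lies in the known graph. Its cost exceeds $\delta_i$, since otherwise the clearing would have continued. This proves the claim.

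For $h\ge1$, consider the $h+1$ most expensive of these trees. Let $\tau$ and $\delta$ belong to the cheapest of them. Their nodes $v_i$ are pairwise more than $\delta$ apart on $P$. Hence $h\delta\le R$, that is, $\tau\le kR/h^2$. Together with Lemma 1.8, this gives

$$\sum_i\tau_i\le\rho R+R\sum_{h\ge1}\min\{\rho,k/h^2\}\le\rho R+R\int_0^\infty\min\{\rho,k/x^2\}\,dx=\bigl(\rho+2\sqrt{\rho k}\bigr)R.\tag{3}$$

Every value of $R$ used is a power of two below $2\,\mathrm{OPT}$, so the distinct values sum to less than $4\,\mathrm{OPT}$. The cost has three parts.

- By (3), the tree traversals cost at most $8(\rho+2\sqrt{\rho k})\,\mathrm{OPT}$.
- Each of the at most $k$ clearing trips costs at most $2\delta\le4\sqrt{\rho/k}\,\mathrm{OPT}$.
- Step 2 costs at most $\rho R\le2\rho\,\mathrm{OPT}$.

Their sum is at most $(10\rho+20\sqrt{\rho k})\,\mathrm{OPT}$. Finally, $\rho\le2k+1\le3k$ gives $10\rho\le18\sqrt{\rho k}$. ∎

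For example, on networks with $\rho\le k^{1/3}$ the strategy has ratio $O(k^{2/3})$. By Theorem 1.4, no deterministic polynomial-time strategy with an NP oracle achieves $k^{2/3-\varepsilon}$ on all these networks unless $\mathrm{PSPACE}=\Sigma_2^p$.

## 5. Conclusions

We examined how far the worst-case bound of about $2k$ can be improved on a given network. Unless P = NP, networks with constant ratio cannot be efficiently distinguished from networks on which this bound is asymptotically exact. With an NP oracle, a strategy can nevertheless attain ratio $O(\sqrt{\rho k})$. For $\rho\le k^\alpha$ with $\alpha\in[1/3,1)$, its exponent is optimal among deterministic polynomial-time strategies with that oracle unless $\mathrm{PSPACE}=\Sigma_2^p$.

Two questions remain open. For $\alpha<1/3$, our lower exponent $2\alpha$ and upper exponent $(1+\alpha)/2$ do not meet. We also do not know whether the guarantee of Theorem 1.9 can be attained without the oracle.
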